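\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\gcl}{\gamma_{cl}}
\newcommand{\udim}{\overline{\dim}\,}
\renewcommand{\Re}{{\rm Re\,}}
\renewcommand{\Im}{{\rm Im\,}}
\DeclareMathOperator{\dist}{dist}

\title[Schr\"odinger equation with uncertain dispersion]
{Stabilizing the anti-stable Schr\"odinger equation with an uncertain
dispersion coefficient: the role of the feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Schr\"odinger equation, backstepping, regular linear system,
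feedthrough, simultaneous stabilization, Minkowski dimension, Riemann
zeta function}

\begin{document}

\begin{abstract}
We ask for which values of the dispersion coefficient $a$ (nominally
$1$) one fixed regular linear time-invariant controller can
exponentially stabilize the anti-stable Schr\"odinger equation of Zhou
and Weiss. Their backstepping regulator fails for every $a\neq1$ near
$1$, and changing one term repairs it. The cause is its zero
feedthrough: we find exactly which feedthrough values allow a
controller to stabilize a neighborhood of $1$. With zero feedthrough,
a set of coefficients near $1$ can still be stabilized if it is covered
by $o(\varepsilon^{-1/2})$ intervals of length $\varepsilon$, and here
$o$ cannot be replaced by $O$. It cannot be stabilized if its upper
Minkowski dimension exceeds $4/5$. If the Lindel\"of hypothesis is
true, then $4/5$ can be replaced by the optimal value $1/2$.
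\end{abstract}

\maketitle

\section{Introduction and problem formulation}

A controller that solves a {\em regulator problem} has two duties: it
must stabilize the plant, and it must make the tracking error decay.
Robustness results for the second duty take the first for granted, as
they concern those perturbations of the plant that preserve closed-loop
stability \cite{FW,HKP}. For boundary control systems, stability is
often obtained from an observer containing a copy of the plant, see
\cite{KGS} for the Schr\"odinger equation and \cite{FP} for a recent
general theory. Zhou and Weiss \cite{ZW} built such a regulator for a
Schr\"odinger equation that combines two unusual features: it is
strictly proper, and it has infinitely many unstable poles.

The stability of such loops can be fragile. Small delays may destroy it
\cite{DLP,LRW}. For transport equations, Bastin, Coron and Hayat
\cite{BCH} exhibit a feedback law that does not tolerate small errors
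in the velocity, and they study how diffusion helps. For hyperbolic
systems with a stable principal part, the accepted remedy is a filter
that makes the controller strictly proper \cite{MBA,VABK}. For the plant
of \cite{ZW} we shall find the opposite: no strictly proper controller
tolerates all small errors in the leading coefficient. We know of no
earlier work on how large a set of leading coefficients one such
controller can handle.

We study the following plant $\Sigma_a$, where $a>0$, $0<x<1$ and
$t\geq0$:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
z_t(x,t)=-ia\,z_{xx}(x,t)+h(x)z(x,t),\\[1mm]
z_x(0,t)=-iqz(0,t),\qquad z_x(1,t)=u(t),\\[1mm]
y_m(t)=z(1,t).
\end{array}\right.
\end{equation}
Here $q>0$, $h\in C[0,1]$, the state space is $L^2[0,1]$ and all
scalars are complex. The plant of \cite{ZW} is $\Sigma_1$. We omit the
disturbances and the reference, which play no role in stability. Put
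$$h_0=\int_0^1h(x)\dd x,\qquad p(a)=2aq+h_0 .$$
The large eigenvalues of $\Sigma_a$ are $ia\pi^2n^2+p(a)+o(1)$.
{\bf We assume that $\Re p(1)>0$.} This holds, for instance, if
$h\geq0$.

{\bf By a controller we always mean a regular linear time-invariant
system with a Hilbert state space and scalar input and output.} It need
not be stable. Its transfer function $K$ is bounded on some right
half-plane, and its {\em feedthrough} is $D=\lim_{s\to+\infty}K(s)$,
with $s$ real. We write $u=iv$ and close the loop by $v=-Ky_m$, so that
a positive constant $K$ is a damper. We denote by $\gcl(a)$ the growth
bound of the closed-loop semigroup. The controller {\em stabilizes} a
set $E\subset(0,\infty)$ if $\gcl(a)<0$ for each $a\in E$. No
uniformity in $a$ is required.

{\bf Our question} is which sets can be stabilized by one controller
with a given feedthrough. The answer involves the number
\begin{equation}\label{rho}
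\rho_D(a)=\Re p(a)-2a\,\Re D,
\end{equation}
the growth rate of the high modes under the static feedback $v=-Dy_m$.
It also involves a constant $d_*\in[\frac12,\frac45]$, defined in
\eqref{dstar} through moments of the Riemann zeta function. The
Lindel\"of hypothesis implies $d_*=\frac12$. We prove the following.

\begin{enumerate}
\item The regulator of \cite{ZW} has $D=0$, and it gives
$\gcl(a)\geq\Re p(a)$ unless $a$ is the square of an integer. If one
estimated boundary value in its control law is replaced by the measured
one, then it stabilizes a neighborhood of $1$ (Theorem \ref{thmZW}).

\item Every controller gives $\gcl(a)\geq\rho_D(a)$ for all $a$ outside
a set of Hausdorff dimension at most $d_*$ (Theorem \ref{thmLower}).
Some controller with feedthrough $D$ stabilizes a neighborhood of $1$
if and only if $\Re D>q+\frac12\Re h_0$. In particular, no well-posed
time-invariant predictor can do this through a delay (Corollary
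\ref{corD}).

\item A set $E$ near $1$ can be stabilized with $D=0$ if it is covered
by $o(\varepsilon^{-1/2})$ intervals of length $\varepsilon$. This is
false with $O$ in place of $o$. No set near $1$ of upper Minkowski
dimension above $d_*$ can be stabilized with $D=0$ (Theorem
\ref{thmDim}).
\end{enumerate}
These statements are unconditional. Only the equality $d_*=\frac12$,
which closes the gap in (3), rests on an unproved hypothesis.

Viewing simultaneous stabilization as a problem about omitted values is
classical, see Tannenbaum \cite{Tan} and Blondel \cite{Blo}. We apply
this idea to limits of the controller at high frequencies. It leads to
the question whether the numbers $an^2$, $a\in E$, come close to most
large real numbers. We treat that question with a twisted second moment
of $\zeta$ and H\"older's inequality, a method used by Aistleitner,
El-Baz and Munsch \cite{AEM} for pair correlations.

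Sect.~2 collects the known results that we need, and Sect.~3 describes
$\Sigma_a$ at high frequencies. Sect.~4 contains the robust controllers
and the analysis of the backstepping regulator. The lower bound for
$\gcl$ is derived in Sect.~5, and Sect.~6 deals with zero feedthrough.

\section{Some background on feedback and on mean values}

We write $\C_\gamma=\{s\mid\Re s>\gamma\}$ and
$H^\infty=H^\infty(\C_0)$. The letters $c,C$ denote positive constants
that may change from line to line. For well-posed and regular systems
we refer to \cite{We} and \cite[Sect.~2]{ZW}. A system is {\em strictly
proper} if its transfer function tends to $0$ as $\Re s\to\infty$,
uniformly in $\Im s$. It is then regular, with feedthrough $0$.

Consider two well-posed systems with scalar transfer functions $P$ and
$K$, such that $(1+KP)^{-1}$ is bounded on some right half-plane. This
is automatic if $P$ is strictly proper. Their negative feedback
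connection is well-posed \cite{We}, and the closed-loop transfer
functions
\begin{equation}\label{four}
\frac{1}{1+KP},\qquad\frac{P}{1+KP},\qquad\frac{K}{1+KP},\qquad
\frac{KP}{1+KP}
\end{equation}
extend analytically to the right of its growth bound. A system is {\em
optimizable} if for each initial state some $L^2$ input produces an
$L^2$ state trajectory. It is {\em estimatable} if its dual is
optimizable. Both properties are invariant under admissible static
output feedback \cite{WR}.

\begin{proposition}[Weiss and Rebarber \cite{WR}]\label{WR}
The above connection is exponentially stable if and only if both
systems are optimizable and estimatable and the functions \eqref{four}
are in $H^\infty$.
\end{proposition}

We also use Salamon's realization theorem \cite{Sal}, in this form:
every function in $H^\infty(\C_{-1})$ is the transfer function of an
exponentially stable well-posed system.

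For a bounded $E\subset\R$, let $\mathcal N(E,\varepsilon)$ be the least
number of intervals of length $\varepsilon$ that cover $E$. The {\em
upper Minkowski dimension} of $E$ is
$$\udim E=\limsup_{\varepsilon\to0}
\frac{\log\mathcal N(E,\varepsilon)}{\log(1/\varepsilon)} .$$
It is not smaller than the Hausdorff dimension. For a finite union it
equals the largest of the dimensions of the parts.

If the real numbers $\lambda_1,\dots,\lambda_m$ have mutual distances
at least $\varepsilon$, then \cite{MV}
\begin{equation}\label{MV}
\int_{-U}^U\Big|\sum_{j=1}^me^{i\lambda_jt}\Big|^2\dd t\leq
C\,(U+\varepsilon^{-1})\,m .
\end{equation}
From \cite[Chapters II and VII]{Tit} we take the formulas
\begin{equation}\label{zeta}
\int_0^\infty\frac{\{x\}}{x^{s+1}}\dd x=-\frac{\zeta(s)}s,\qquad
\int_{-U}^U|\zeta(\tfrac12+it)|^2\dd t\leq CU\log U,
\end{equation}
valid for $0<\Re s<1$ and $U\geq2$, where $\{x\}$ is the fractional part
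of $x$. We call $(k,\alpha)$ a {\em moment pair} if $k\geq2$,
$1\leq\alpha\leq k$ and
$$\int_{-U}^U|\zeta(\tfrac12+it)|^{2k}\dd t=O(U^{\alpha+\varepsilon})
\qquad\text{for every }\varepsilon>0 .$$
We define
\begin{equation}\label{dstar}
d_*=\inf\Big\{\frac{k+2\alpha-2}{2k-2}\ \Big|\ (k,\alpha)
\text{ is a moment pair}\Big\}\geq\frac12 .
\end{equation}
Heath-Brown \cite{HB} proved that $(6,2)$ is a moment pair, so that
$d_*\leq\frac45$. (The recent bound in \cite[Theorem 10.1]{dFP} lowers
this slightly.) The {\em Lindel\"of hypothesis} states that
$\zeta(\frac12+it)=O(|t|^\varepsilon)$ as $|t|\to\infty$, for every
$\varepsilon>0$. It makes $(k,1)$ a moment pair for all $k\geq2$, and
then $d_*=\frac12$.

\section{Properties of the plant at high frequencies}

Rescaling time turns $\Sigma_a$ into $\Sigma_1$ with the potential
$h/a$. Hence $\Sigma_a$ is well-posed and strictly proper, by
\cite[Proposition 3.5]{ZW}. Let $\varphi$ solve
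\begin{equation}\label{ode}
-ia\varphi''+h\varphi=s\varphi,\qquad\varphi(0)=1,\quad\varphi'(0)=-iq .
\end{equation}
The transfer function of $\Sigma_a$ from $v=-iu$ to $y_m$ is
$$P_a=N_a/M_a,\qquad\text{where}\quad N_a(s)=\varphi(1),\quad
M_a(s)=-i\varphi'(1).$$
The functions $N_a,M_a$ are entire in $s$ and continuous in $(a,s)$,
and they have no common zero. For $E\subset(0,\infty)$ we introduce the
set of {\em resonant frequencies}
$$\Gamma(E)=\{a\pi^2n^2\mid a\in E,\ n=0,1,2,\dots\},$$
and we write $\Gamma(a)$ if $E=\{a\}$. Throughout the paper, $J$ denotes
a compact interval in $(0,\infty)$.

\begin{lemma}\label{asym}
{\rm(a)} As $n\to\infty$, uniformly for $a\in J$ and $s$ in bounded
sets,
$$(-1)^nN_a(s+ia\pi^2n^2)\to1,\qquad
(-1)^nM_a(s+ia\pi^2n^2)\to\frac{s-p(a)}{2a}.$$

{\rm(b)} For each $\varepsilon>0$ there is an $L$ such that, if $a\in J$
and $\dist(s,i\Gamma(a))\geq L$, then the problem
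$$sz=-iaz''+hz+f,\qquad z'(0)=-iqz(0)+d,\qquad z'(1)=u$$
has a unique solution, and
$\sup|z|\leq\varepsilon(\|f\|_{L^2}+|d|+|u|)$. In particular,
$|P_a(s)|\leq\varepsilon$.
\end{lemma}

\begin{proof}
Put $s=iak^2$. Then \eqref{ode} is equivalent to
$$\varphi(x)=\cos kx-iq\frac{\sin kx}k-\frac ia\int_0^x
\frac{\sin k(x-\xi)}k\,h(\xi)\varphi(\xi)\dd\xi .$$
By Gronwall's inequality, $\varphi(x)=\cos kx+O(e^{|\Im k|x}/|k|)$ for
$|k|\geq1$. We insert this into the differentiated equation and use
$2\cos k(1-\xi)\cos k\xi=\cos k+\cos k(1-2\xi)$. We have
$\int_0^1h(\xi)\cos k(1-2\xi)\dd\xi=o(e^{|\Im k|})$, as is seen by
approximating $h$ by $C^1$ functions and integrating by parts. Thus, as
$|k|\to\infty$, uniformly for $a\in J$,
\begin{equation}\label{MN}
N_a=\cos k+o(e^{|\Im k|}),\qquad
M_a=ik\sin k-\frac{p(a)}{2a}\cos k+o(e^{|\Im k|}).
\end{equation}
The point $s+ia\pi^2n^2$ corresponds to
$k=\pi n+s/(2ia\pi n)+O(n^{-3})$, and (a) follows.

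For (b), put $\nu=|k|\min\{1,\dist(k,\pi\Z)\}$. The number
$\dist(s,i\Gamma(a))$ is at most $a|k|^2$ and at most
$3a|k|\dist(k,\pi\Z)$, so that $\nu$ is large if $L$ is large. Since
$|k\sin k|\geq c\nu e^{|\Im k|}$, we get from \eqref{MN} that
$|\varphi'(1)|\geq c\nu e^{|\Im k|}$ for large $L$. Let $\psi$ solve the
differential equation in \eqref{ode} with $\psi(1)=1$, $\psi'(1)=0$. As
above, $|\psi(x)|\leq Ce^{|\Im k|(1-x)}$. The solution $z$ is given by
$$\varphi'(1)z(x)=u\varphi(x)-d\psi(x)+\frac ia\int_0^1
\varphi(\min\{x,\xi\})\,\psi(\max\{x,\xi\})f(\xi)\dd\xi .$$
Hence $\sup|z|\leq C\nu^{-1}(\|f\|_{L^2}+|d|+|u|)$.
\end{proof}

\begin{lemma}\label{high}
Suppose that $\rho_D<0$ on $J$, and that $K(s)\to D$ as $|s|\to\infty$
in $\overline{\C_0}$. Then there are $c,R>0$ such that
$$|M_a+KN_a|\geq c\,(|M_a|+|N_a|)\qquad\text{for }a\in J,\
s\in\overline{\C_0},\ |s|\geq R .$$
\end{lemma}

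\begin{proof}
By Lemma \ref{asym}(b) there is an $L$ such that this holds wherever
$\dist(s,i\Gamma(a))\geq L$. At the other points
$s=s'+ia\pi^2n^2$ with $|s'|<L$ and $\Re s'\geq0$, and $n\to\infty$ as
$|s|\to\infty$. By Lemma \ref{asym}(a), $M_a/N_a$ is bounded there for
large $n$, and $\Re(M_a/N_a+K)\geq-\rho_D(a)/(2a)-o(1)$.
\end{proof}

\begin{proposition}\label{opt}
$\Sigma_a$ is optimizable and estimatable for every $a>0$.
\end{proposition}

\begin{proof}
We may first apply a static feedback $v=-Dy_m$ with $\rho_D(a)<0$. The
generator becomes $f\mapsto-iaf''+hf$, with $f'(0)=-iqf(0)$ and
$f'(1)=-iDf(1)$. For such separated boundary conditions, all but
finitely many eigenvalues are simple and there is a Riesz basis of
generalized eigenfunctions \cite[Chapter XIX]{DS}. The eigenvalues are
the zeros of $M_a+DN_a$. By Lemma \ref{asym} and Hurwitz's theorem, the
large ones are $ia\pi^2n^2+p(a)-2aD+o(1)$. So the system splits into a
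finite-dimensional part and an exponentially stable part. An
eigenfunction $f$ of the generator or of its adjoint has $f(1)\neq0$,
since otherwise also $f'(1)=0$. By the Hautus test, the
finite-dimensional part is controllable and observable. Steering it to
zero in finite time proves optimizability. The same argument applies to
the dual system.
\end{proof}

\begin{lemma}\label{avoid}
If a controller gives $\gcl(a)\leq\gamma$, then $K$ extends
meromorphically to $\C_\gamma$ and $K+1/P_a$ has no zeros in
$\C_\gamma$.
\end{lemma}

\begin{proof}
The function $H=P_a/(1+KP_a)$ extends analytically to $\C_\gamma$, it is
not identically zero, and $K+1/P_a=1/H$.
\end{proof}

\section{Robust stabilization and the backstepping regulator}

\begin{proposition}\label{robust}
Suppose that a controller stabilizes $\{1\}$, that $K(s)\to D$ as
$|s|\to\infty$ in $\overline{\C_0}$, and that $\rho_D(1)<0$. Then it
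stabilizes an interval $J$ having $1$ in its interior, and the
functions $G_a=KP_a/(1+KP_a)$, $a\in J$, form a bounded set in
$H^\infty$.
\end{proposition}

\begin{proof}
By Lemma \ref{avoid}, $K$ is meromorphic near $\overline{\C_0}$. It has
finitely many poles $s_j$ in $\overline{\C_0}$, which we list with
multiplicity. Put $X=\prod_j(s-s_j)/(s+1)$, $Y=KX$ and
$\Delta_a=XM_a+YN_a$. The functions $X,Y$ are bounded and have no common
zero in $\overline{\C_0}$. The functions \eqref{four} are
$$XM_a/\Delta_a,\qquad XN_a/\Delta_a,\qquad YM_a/\Delta_a,\qquad
YN_a/\Delta_a .$$
By Lemma \ref{high}, for some $R$ they are bounded on
$\{s\in\overline{\C_0}\mid|s|\geq R\}$, uniformly for $a$ near $1$. For
$a=1$ they are in $H^\infty$. As their numerators have no common zero,
$\Delta_1$ has no zero in $\overline{\C_0}$. By continuity,
$|\Delta_a|\geq c$ on the remaining half-disk for $a$ near $1$. Now we
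apply Propositions \ref{WR} and \ref{opt}. The controller is optimizable
and estimatable because it stabilizes $\{1\}$.
\end{proof}

The next construction is the familiar rational approximation of coprime
factors, cf.~\cite[Chapter 9]{CZ}.

\begin{proposition}\label{finite}
If $\rho_D(1)<0$, then some finite-dimensional controller with
feedthrough $D$ satisfies the assumptions of Proposition
{\rm\ref{robust}}.
\end{proposition}

\begin{proof}
By Lemma \ref{high}, $\Delta=M_1+DN_1$ has finitely many zeros $s_j$ in
$\overline{\C_0}$, which we list with multiplicity. Put
$b=\prod_j(s-s_j)/(s+1)$. By the same lemma, $Q=bN_1/\Delta$ is bounded
on $\overline{\C_0}$, and clearly $Q(s_j)\neq0$. By Hermite
interpolation there is a rational $Y\in H^\infty$, with $Y(\infty)=0$,
such that $(1-QY)/b$ has no poles in $\overline{\C_0}$. This quotient is
continuous on $\overline{\C_0}\cup\{\infty\}$, with value $1$ at
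$\infty$. Approximating it uniformly, we find a rational
$X\in H^\infty$ with $X(\infty)=1$ and $|bX+QY-1|\leq\frac12$ on $\C_0$.
For $K=D+Y/X$, the functions \eqref{four} are
$$(b-DQ)X,\qquad QX,\qquad(b-DQ)(DX+Y),\qquad Q(DX+Y),$$
each divided by $bX+QY$. By Propositions \ref{WR} and \ref{opt}, a
minimal realization of $K$ stabilizes $\{1\}$.
\end{proof}

We now recall the regulator of \cite[(5.2) and (6.1)]{ZW}. We leave out
its reference observer, a stable finite-dimensional system that lies
outside the feedback loop. With $e=\widehat z(1,\cdot)-y_m$, the
observer is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\widehat w}_d=S_d\widehat w_d+l_de,\\[1mm]
\widehat z_t=-i\widehat z_{xx}+h\widehat z+g\,q_{d_1}^\top\widehat w_d
+l\,e,\\[1mm]
\widehat z_x(0,\cdot)=-iq\widehat z(0,\cdot)+q_{d_2}^\top\widehat w_d,
\qquad\widehat z_x(1,\cdot)=u+l_0e .
\end{array}\right.
\end{equation}
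Here $\widehat w_d(t),l_d,q_{d_1},q_{d_2}\in\C^{n_d}$, $S_d$ is a matrix,
$g,l\in C[0,1]$ and $l_0\in\C$. The control law is
\begin{equation}\label{law1}
u=\kappa\,\widehat z(1,\cdot)+F_0(\widehat z,\widehat w_d),\qquad
\kappa=-i\Big(q+\frac{h_0+c_s}2\Big),
\end{equation}
where $c_s>0$ and $F_0$ is a bounded functional on
$L^2[0,1]\times\C^{n_d}$. {\bf We assume the two properties for which
the gains are designed} in \cite[Sect.~4 and Theorem 5.2]{ZW}:
\begin{itemize}
\item[(D1)] the state feedback $u=\kappa z(1,\cdot)+F_0(z,0)$ makes
$\Sigma_1$ exponentially stable;
\item[(D2)] the system \eqref{obs} with $u=y_m=0$ is exponentially
stable.
\end{itemize}
We compare \eqref{law1} with the modified law
\begin{equation}\label{law2}
u=\kappa\,y_m+F_0(\widehat z,\widehat w_d).
\end{equation}

\begin{theorem}\label{thmZW}
{\rm(i)} The equations \eqref{obs}, \eqref{law1} define a strictly
proper controller. If $a$ is not the square of an integer, then its
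connection with $\Sigma_a$ has eigenvalues $ia\pi^2n^2+p(a)+o(1)$ for an
infinite sequence of $n$. Hence $\gcl(a)\geq\Re p(a)$, and the loop is
unstable for all $a\neq1$ near $1$.

{\rm(ii)} The equations \eqref{obs}, \eqref{law2} define a controller
that stabilizes a neighborhood of $1$.
\end{theorem}

\begin{proof}
(i) First regard $u$ and $e$ as independent inputs of \eqref{obs}, with
the outputs $\widehat z(1,\cdot)$ and $F_0(\widehat z,\widehat w_d)$.
This system is well-posed by \cite[Proposition 3.5]{ZW}. By Lemma
\ref{asym}(b), its transfer function tends to $0$ as
$\dist(s,i\Gamma(1))\to\infty$. So the loops defining $e$ and $u$ can be
closed. The resulting $K$ is analytic where $\dist(s,i\Gamma(1))$ is
large, and
\begin{equation}\label{Koff}
K(s)\to0\qquad\text{as }\dist(s,i\Gamma(1))\to\infty .
\end{equation}
For such $s$ and for $y_m=e^{st}$, the controller has a state trajectory
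proportional to $e^{st}$, along which $u=-iK(s)e^{st}$.

Let $2\eta=\dist(\sqrt a,\Z)>0$. Of any two consecutive integers $n$, at
least one satisfies $\dist(n\sqrt a,\Z)\geq\eta$. For these $n$ we have
$|an^2-m^2|\geq\eta n\sqrt a$ for all $m\in\Z$. By \eqref{Koff} and Lemma
\ref{asym}(a), along these $n$,
$$(-1)^n(M_a+KN_a)(s+ia\pi^2n^2)\to\frac{s-p(a)}{2a}$$
locally uniformly on $\C$. By Hurwitz's theorem, $M_a+KN_a$ has zeros
$s_n=ia\pi^2n^2+p(a)+o(1)$. At such a zero
$\varphi'(1)=-iK(s_n)\varphi(1)$, so that $e^{s_nt}\varphi$ is the plant
component of an exponential solution of the closed loop.

(ii) Now regard $u$ and $y_m$ as the inputs of \eqref{obs}. This system
is well-posed, and it is exponentially stable by (D2). Its control
operator is admissible and $F_0$ is a bounded functional. By duality and
the Paley--Wiener theorem, the transfer functions from $u$ and from
$y_m$ to $F_0(\widehat z,\widehat w_d)$ lie in $H^2(\C_{-\varepsilon})$
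for some $\varepsilon>0$. Hence they tend to $0$ as $|s|\to\infty$ in
$\overline{\C_0}$. It follows that \eqref{law2} defines a controller,
with $K(s)\to D=i\kappa$ in the same sense. By \eqref{rho},
$\rho_D(1)=-c_s<0$.

For $a=1$, the pair $(\widehat z-z,\widehat w_d)$ satisfies \eqref{obs}
with zero inputs, while
$$u=\kappa z(1,\cdot)+F_0(z,0)+F_0(\widehat z-z,\widehat w_d).$$
By (D1) and (D2), the closed loop is a cascade of two exponentially
stable well-posed systems. Thus Proposition \ref{robust} applies.
\end{proof}

\begin{remark}
For $a=1$ the modified regulator (with its reference observer restored)
still solves the regulator problem of \cite{ZW}. The only change in the
proof of \cite[Theorem 6.1]{ZW} is that the error term
$\kappa(\widehat z-z)(1,\cdot)$ is absent. We do not claim exact
tracking for $a\neq1$.
\end{remark}

\section{A lower bound for the closed-loop growth}

Theorem \ref{thmZW}(i) relied on the structure of one controller. To
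treat all controllers, we start with a fact from function theory. Its
proof is a comparison of metrics in the manner of Ahlfors
\cite[Chapter 1]{Ahl}.

\begin{lemma}\label{hyp}
There is an absolute constant $C_0\geq1$ with the following property.
Let $\delta>0$, and let $\theta_m\in\R$ satisfy
$|\theta_m-3\delta m|\leq\delta$ for all $m\in\Z$. Let $f$ be analytic
on $\C_\gamma$ and omit all the values $i\theta_m$. If $f(t)=t+O(1)$ for
real $t\to+\infty$, then
$$|\Re f(t)|\geq t-\gamma-C_0\delta\qquad\text{for all }t>\gamma .$$
\end{lemma}

\begin{proof}
Let $\lambda$ be the density of the hyperbolic metric of
$\Omega=\C\setminus\{i\theta_m\mid m\in\Z\}$, normalized by
$\Delta\log\lambda=\lambda^2$. For $w=x+iy\in\Omega$ put $r=|x|+\delta$.
Among the $\theta_m$ choose $\theta$ within $3\delta$ of $y$, and
$\theta'$ within $3\delta$ of $y+7r$. Then
$r\leq\theta'-\theta\leq13r$ and $|w-i\theta|\leq3r$. The hyperbolic
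density of $\C\setminus\{0,1\}$ has a positive lower bound at points of
modulus at most $3$. Comparing $\Omega$ with
$\C\setminus\{i\theta,i\theta'\}$, we get $\lambda(w)\geq1/(C_0r)$ with
an absolute $C_0\geq1$.

Let $\lambda_0(w)=1/(|x|+C_0\delta)$ and
$\phi=\log(\lambda_0/\lambda)$. Then
$$\phi(w)\leq\log\frac{C_0|x|+C_0\delta}{|x|+C_0\delta}.$$
The right side is bounded, and it vanishes for $x=0$. If $x\neq0$ and
$\phi>0$, then $\Delta\phi=\lambda_0^2-\lambda^2>0$. So $\max\{\phi,0\}$
is a bounded subharmonic function in each of the half-planes $x>0$ and
$x<0$, with zero boundary values. By the Phragm\'en--Lindel\"of
principle it vanishes. Thus $\lambda\geq\lambda_0$ on $\Omega$.

The Schwarz--Pick lemma now gives
$$\frac{|f'(t)|}{|\Re f(t)|+C_0\delta}\leq\frac1{t-\gamma}.$$
Therefore $(|\Re f(t)|+C_0\delta)/(t-\gamma)$ is nonincreasing. Its
limit at $+\infty$ is $1$, so it is never less than $1$.
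\end{proof}

\begin{definition}
For $E\subset(0,\infty)$ and $T,\delta>0$, let
$$\beta(E,T,\delta)=\frac1T\,{\rm meas}\,\{\omega\in[T,2T]\mid
\dist(\omega,\Gamma(E))>\delta\}.$$
We say that $E$ is {\em $\delta$-filling at $a_*>0$} if
$\liminf_{T\to\infty}\beta(E\cap I,T,\delta)=0$ for every neighborhood
$I$ of $a_*$.
\end{definition}

\begin{proposition}\label{key}
Suppose that a controller with feedthrough $D$ gives
$\gcl(a)\leq\gamma$ for all $a\in E$, and that $E$ is $\delta$-filling
at $a_*$. Then
$$\gamma\geq\rho_D(a_*)-C_0\delta .$$
\end{proposition}

\begin{proof}
{\it Step 1: the mean of $K$.} Fix $\sigma>\gamma$ so large that $K$ is
analytic and bounded on $\C_{\sigma-1}$ and
\begin{equation}\label{sigma}
\sigma>\Re p(a_*)+2a_*\sup_{\Re s\geq\sigma}|K(s)| .
\end{equation}
The functions $w\mapsto K(\sigma+Tw)$ are uniformly bounded on
$\overline{\C_0}$, and for $w>0$ they tend to $D$ as $T\to\infty$. By
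Vitali's theorem they tend to $D$ on all of $\C_0$. We integrate them
over the segment $[i,2i]$ and move the path to a semicircle in $\C_0$.
Dominated convergence gives
\begin{equation}\label{mean}
\lim_{T\to\infty}\frac1T\int_T^{2T}K(\sigma+i\omega)\dd\omega=D .
\end{equation}

{\it Step 2: the choice of frequencies.} Take neighborhoods $I_j$
shrinking to $a_*$, and $T_j\geq j^2$ with
$\beta(E\cap I_j,T_j,\delta)\leq j^{-2}$. Consider those
$\omega\in[T_j,2T_j]$ for which
$$\dist(\omega+3\delta m,\Gamma(E\cap I_j))\leq\delta\qquad
\text{for all integers }|m|\leq j .$$
They form a set of measure at least
$T_j-6\delta j-(2j+1)j^{-2}T_j=(1-o(1))T_j$. By \eqref{mean} and the
boundedness of $K$, we can pick $\omega_j$ in this set such that
\begin{equation}\label{pick}
\limsup_{j\to\infty}\Re K(\sigma+i\omega_j)\leq\Re D .
\end{equation}
For $|m|\leq j$ choose $a_{jm}\in E\cap I_j$ and an integer
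$n_{jm}\geq0$ such that $\theta_{jm}=a_{jm}\pi^2n_{jm}^2-\omega_j$ is
within $\delta$ of $3\delta m$. After passing to a subsequence,
$\theta_{jm}\to\theta_m$ for each $m\in\Z$. Since $a_{jm}\to a_*$ and
$n_{jm}\to\infty$, Lemma \ref{asym}(a) gives, locally uniformly on $\C$,
$$g_{jm}(s):=-\frac1{P_{a_{jm}}(s+i\omega_j)}\ \to\
g_m(s):=-\frac{s-i\theta_m-p(a_*)}{2a_*} .$$

{\it Step 3: a limit controller.} By Lemma \ref{avoid},
$K_j(s)=K(s+i\omega_j)$ is meromorphic on $\C_\gamma$, and $K_j-g_{jm}$
has no zeros there. Fix a bounded domain in $\C_\gamma$. The functions
$g_{-1},g_0,g_1$ differ by nonzero constants. So for large $j$ the
functions $g_{j,-1},g_{j0},g_{j1}$ are analytic and have distinct values
at each point $s$ of this domain. Let $\mu_{j,s}$ be the M\"obius map
sending these values to $0,1,\infty$. The functions
$s\mapsto\mu_{j,s}(K_j(s))$ omit $0,1,\infty$, so they form a normal
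family by Montel's theorem. The maps $\mu_{j,s}^{-1}$ converge in the
spherical metric, uniformly in $s$. By a diagonal argument, a
subsequence of $(K_j)$ converges spherically, locally uniformly on
$\C_\gamma$, to some $K_*$. As $K_*$ is bounded for $\Re s\geq\sigma$,
it is not identically $\infty$, so it is meromorphic.

Put $f(s)=s-p(a_*)+2a_*K_*(s)$. Then $f(t)=t+O(1)$ as $t\to+\infty$, and
$f-i\theta_m=2a_*(K_*-g_m)$. By Hurwitz's theorem, $f$ omits every
$i\theta_m$. Near a pole, $f$ would take all values of large modulus, so
$f$ has no poles. By \eqref{sigma}, $\Re f(\sigma)>0$. Now Lemma
\ref{hyp} and \eqref{pick} yield
\[\sigma-\gamma-C_0\delta\leq\Re f(\sigma)\leq\sigma-\rho_D(a_*).
\qedhere\]
\end{proof}

It remains to find out which sets are filling. For a finite set
$F\subset(0,\infty)$ with $\#F$ elements, put
$\Psi_F(t)=\sum_{a\in F}a^{-it/2}$.

\begin{lemma}\label{mellin}
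Given $J$ and $\delta>0$, there is a $C$ such that for all finite
nonempty $F\subset J$ and all $T\geq\max\{2,\delta\}$,
$$\beta(F,T,\delta)\leq\frac C{(\#F)^2\sqrt T}\sum_{\nu=0}^\infty4^{-\nu}
\int_{|t|\leq2^\nu T}|\zeta(\tfrac12+it)|^2\,|\Psi_F(t)|^2\dd t .$$
\end{lemma}

\begin{proof}
Put $\eta=\delta/(8T)$, so that $2T(e^{2\eta}-1)\leq\delta$. With
$b_a=\pi\sqrt a$, define
$$\Phi(x)=\sum_{a\in F}b_a^{1/2}\big(\{x/b_a\}-\{e^\eta x/b_a\}\big),
\qquad x>0 .$$
Suppose that $x^2\in[T,2T]$ and $\dist(x^2,\Gamma(F))>\delta$. Then no
interval $(x/b_a,e^\eta x/b_a]$ with $a\in F$ contains an integer, so
that $\Phi(x)=-(e^\eta-1)x\sum_ab_a^{-1/2}$. The set of these $x$ has
measure at least $\beta(F,T,\delta)\sqrt{T/8}$. Hence
$$\int_0^\infty|\Phi(x)|^2\frac{\dd x}{x^2}\geq
c\,\eta^2(\#F)^2\sqrt T\,\beta(F,T,\delta).$$
On the other hand, for $s=\frac12+it$ we get from \eqref{zeta} that
$$\int_0^\infty\frac{\Phi(x)}{x^{s+1}}\dd x=\frac{e^{\eta s}-1}s\,
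\zeta(s)\,\pi^{-it}\,\Psi_F(t).$$
The first factor on the right has modulus at most
$C\eta\min\{1,T/|t|\}$. Plancherel's theorem for the Mellin transform
completes the proof.
\end{proof}

\begin{proposition}\label{fill}
Let $E\subset J$.

{\rm(a)} If $\udim E>d_*$, then there is an $a_*\in J$ at which $E$ is
$\delta$-filling for every $\delta>0$.

{\rm(b)} If $\udim E>\frac12$, then there is an $a_*\in J$ such that for
almost every $\tau>0$ the set $E^\tau=\{a^\tau\mid a\in E\}$ is
$\delta$-filling at $a_*^\tau$ for every $\delta>0$.
\end{proposition}

\begin{proof}
Fix $d<\udim E$, with $d>d_*$ in case (a) and $d>\frac12$ in case (b).
By compactness there is an $a_*\in J$ such that $\udim(E\cap I)>d$ for
all its neighborhoods $I$. So we can find $T_j\geq2^j$ and finite sets
$F_j\subset E$, shrinking to $a_*$, whose points are at least $1/T_j$
apart and such that $\#F_j\geq T_j^d$. We drop the index $j$ and write
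$m=\#F$. Then $|\Psi_F|\leq m\leq CT$, and by \eqref{MV},
\begin{equation}\label{L2}
\int_{-U}^U|\Psi_F(t)|^2\dd t\leq CUm\qquad\text{for }U\geq T .
\end{equation}

(a) Take a moment pair with $(k+2\alpha-2)/(2k-2)<d$, and let
$0<\varepsilon<1$. By H\"older's inequality and \eqref{L2}, for
$U\geq T$,
$$\int_{-U}^U|\zeta(\tfrac12+it)\Psi_F(t)|^2\dd t\leq
C\big(U^{\alpha+\varepsilon}\big)^{\frac1k}
\big(m^{\frac2{k-1}}\,Um\big)^{1-\frac1k}
=CU^{1+\frac{\alpha-1+\varepsilon}k}m^{1+\frac1k}.$$
The exponent of $U$ is less than $2$, so Lemma \ref{mellin} gives
$$\beta(F,T,\delta)\leq
CT^{\frac12+\frac{\alpha-1+\varepsilon}k}\,m^{-1+\frac1k}.$$
Since $m\geq T^d$, this tends to $0$ as $j\to\infty$ if $\varepsilon$ is
small enough.

(b) We have $\Psi_{F^\tau}(t)=\Psi_F(\tau t)$. Fix $0<\tau_1<\tau_2$.
For $U\geq T$ and $|t|\leq U$,
$$\int_{\tau_1}^{\tau_2}|\Psi_F(\tau t)|^2\dd\tau\leq\frac{CUm}{1+|t|}.$$
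This follows from \eqref{L2} if $|t|\geq1$, and from
$|\Psi_F|^2\leq CTm$ if $|t|<1$. By \eqref{zeta},
$\int_{-U}^U|\zeta(\frac12+it)|^2(1+|t|)^{-1}\dd t\leq C\log^2U$. Thus
Lemma \ref{mellin} gives
$$\int_{\tau_1}^{\tau_2}\beta(F^\tau,T,\delta)\dd\tau\leq
CT^{\frac12-d}\log^2T .$$
This is summable in $j$, so that $\beta(F_j^\tau,T_j,\delta)\to0$ for
almost every $\tau\in[\tau_1,\tau_2]$. It suffices to use rational
$\delta,\tau_1,\tau_2$.
\end{proof}

We can now show that, for most $a$, the dynamic part of a controller
cannot lower the growth rate set by its feedthrough.

\begin{theorem}\label{thmLower}
Consider any controller, with feedthrough $D$. If
$\gamma<\min_J\rho_D$, then
\begin{equation}\label{dimbound}
\udim\{a\in J\mid\gcl(a)\leq\gamma\}\leq d_*\leq\tfrac45 .
\end{equation}
Consequently, $\gcl(a)\geq\rho_D(a)$ for all $a>0$ outside a meagre set
of Hausdorff dimension at most $d_*$.
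\end{theorem}

\begin{proof}
If \eqref{dimbound} fails, then Propositions \ref{fill}(a) and \ref{key}
give an $a_*\in J$ with $\gamma\geq\rho_D(a_*)-C_0\delta$ for all
$\delta>0$, a contradiction. The set where $\gcl<\rho_D$ is the union of
the sets in \eqref{dimbound} for which $\gamma$ and the endpoints of $J$
are rational. Each of these is nowhere dense, since its upper Minkowski
dimension is less than $1$.
\end{proof}

\begin{corollary}\label{corD}
{\rm(i)} There is a controller with feedthrough $D$ that stabilizes a
neighborhood of $1$ if and only if $\Re D>q+\frac12\Re h_0$. It can then
be chosen finite-dimensional.

{\rm(ii)} If the controller is any well-posed system in series with a
positive delay, then $\gcl(a)\geq\Re p(a)$ for all $a>0$ outside a set
of Hausdorff dimension at most $d_*$.
\end{corollary}

\begin{proof}
The inequality in (i) means that $\rho_D(1)<0$. It is sufficient by
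Propositions \ref{robust} and \ref{finite}. If it fails, then the affine
function $\rho_D$ is nonnegative on one side of $1$. By Theorem
\ref{thmLower}, $\gcl\geq0$ almost everywhere on that side. In (ii) the
controller is strictly proper, so that $D=0$.
\end{proof}

\section{Simultaneous stabilization without feedthrough}

In this section we show that large exceptional sets do occur in Theorem
\ref{thmLower}. We fix a controller from Proposition \ref{finite}, with
transfer function $K_0$, together with the interval $J$ and the
functions $G_a$ from Proposition \ref{robust}. We shrink $J$ so that
$\Re p>0$ on $J$. The plan is to remove the feedthrough of $K_0$ by a
filter that passes the resonant frequencies. For $E\subset J$ let
$$\Lambda(E)=\{m\in\Z\mid[m,m+1)\cap\Gamma(E)\neq\emptyset\}.$$

\begin{lemma}\label{filter}
If $E\subset J$ and $\#(\Lambda(E)\cap[0,R])=o(R)$ as $R\to\infty$, then
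some controller with zero feedthrough stabilizes $E$. It can be chosen
strictly proper if, for some $\vartheta<1$,
\begin{equation}\label{thin}
\#\big(\Lambda(E)\cap[x,x+\ell]\big)\leq C\ell^{\vartheta}\qquad
\text{for all }x\geq0,\ \ell\geq1 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{asym}(b) there is an $L$ such that
$|G_a(i\omega)|\leq\frac12$ whenever $a\in J$, $\omega\in\R$ and
$\dist(\omega,\Gamma(a))\geq L$. Let
$$\Lambda'=\{m\in\Z\mid\dist(|m|,\Gamma(E))\leq L+1\},\qquad
\mu=4\sup_{a\in J}\|G_a\|_{H^\infty}.$$
The set $\Lambda'$ is symmetric and has density zero. Define
$$Z(s)=\mu\sum_{m\in\Lambda'}\frac1{s+1-im},\qquad V=\frac1{1+Z},$$
where the terms $m$ and $-m$ are summed together. The series converges
locally uniformly on $\C_{-1}$, and its terms have positive real parts.
Hence $|V|\leq1$ on $\C_{-1}$, and $V$ has an exponentially stable
well-posed realization. Since $\Lambda'$ has density zero,
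$$Z(t)=\mu\sum_{m\in\Lambda'}\frac{t+1}{(t+1)^2+m^2}\to0\qquad
\text{for real }t\to+\infty .$$
So the series connection with transfer function $K=K_0(1-V)$ is regular,
with feedthrough $0$.

Let $a\in E$. If $\dist(\omega,\Gamma(a))<L$, then an integer nearest to
$\omega$ belongs to $\Lambda'$. Thus $\Re Z(i\omega)\geq\mu/2$ and
$|V(i\omega)|\leq2/\mu$. For all other real $\omega$ we have
$|G_a(i\omega)|\leq\frac12$. Hence $\|G_aV\|_{H^\infty}\leq\frac12$. The
new closed loop is a feedback connection of the old one (formed by
$\Sigma_a$ and $K_0$) with the realization of $V$. Both are
exponentially stable, and the loop gain is $G_aV$ up to sign. By
Proposition \ref{WR}, $\gcl(a)<0$.

If \eqref{thin} holds, then $\Lambda'$ has $O(\ell^\vartheta)$ points in
every interval of length $\ell\geq1$. We group the terms of $Z$
dyadically by their distance from $\Im s$. For $\sigma=\Re s\geq1$ this
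gives
$|Z(s)|\leq C\sum_{\nu\geq0}(2^\nu\sigma)^{\vartheta-1}\leq
C\sigma^{\vartheta-1}$, so that $K$ is strictly proper.
\end{proof}

The next lemma uses a conditioning argument that is standard for random
Cantor sets, see for instance \cite{SS}.

\begin{lemma}\label{cantor}
There are compact sets $E\subset J$ that satisfy \eqref{thin} (with
$\vartheta<1$ depending on $E$) and have Hausdorff dimension arbitrarily
close to $\frac12$.
\end{lemma}

\begin{proof}
Take an integer $r\geq2$, and put $b=r^2+1$ and
$d=\log r/\log b<\frac12$. Note that $d\to\frac12$ as $r\to\infty$.
Divide $J$ into $b$ equal closed intervals and keep $r$ of them, chosen
uniformly at random. Repeat this independently in each interval kept.
The limit set $E$ has Hausdorff dimension $d$. Its part in any interval
of length $\ell$ is covered by $C(\ell/\varepsilon)^d$ intervals of
length $\varepsilon\leq\ell$.

Choose $\eta>0$ so small that $\chi=(\frac12-\eta)(1-d)-\frac d2>0$. For
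a large integer $x$ let $W_x=[x,x+x^\eta]$. We call {\em targets} those
intervals $W_x/(\pi^2n^2)$ that meet $J$. They have lengths
$O(x^{\eta-1})$ and mutual distances at least $c_1x^{-1/2}$, for some
$c_1>0$. Condition on the construction up to the first generation whose
intervals are shorter than $c_1x^{-1/2}$. This generation consists of
$O(x^{d/2})$ intervals $I$, each meeting at most one target.

Go $\nu$ generations further, where $b^{-\nu}$ is comparable to
$x^{\eta-1/2}$. A target meets $O(1)$ of the $b^\nu$ subintervals of $I$,
and each of these is kept with probability $(r/b)^\nu=b^{-\nu(1-d)}$. So
the part of $E$ descending from $I$ meets a target with probability
$O(x^{-(1/2-\eta)(1-d)})$. These events are independent for different
$I$. Hence $E$ meets $k$ or more targets with probability at most
$(Cx^{-\chi})^k$. Fix an integer $k>1/\chi$. By the Borel--Cantelli
lemma we can choose $E$ such that, for all large $x$, fewer than $k$ of
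the sets $\pi^2n^2E$ meet $W_x$.

We check \eqref{thin} with $\vartheta=1-\eta(1-d)\geq d$. We may take $x$
to be a large integer. If $\ell\leq x^\eta$, then the covering property
of $E$ bounds the left side of \eqref{thin} by $C\ell^d$. If
$x^\eta<\ell\leq x$, we cover $[x,x+\ell]$ by $O(\ell x^{-\eta})$
intervals $W_{x'}$ with $x\leq x'\leq2x$. This gives the bound
$C\ell x^{-\eta(1-d)}\leq C\ell^\vartheta$. If $\ell>x$, we sum the
previous bound over the dyadic blocks of $[0,2\ell]$.
\end{proof}

Our last theorem collects what we know about zero feedthrough.

\begin{theorem}\label{thmDim}
Assume that $2q+\Re h_0>0$. There is a compact interval $J$, having $1$
in its interior, such that the following statements hold for
$E\subset J$.
\begin{itemize}
\item[(i)] If $\mathcal N(E,\varepsilon)=o(\varepsilon^{-1/2})$, in
particular if $\udim E<\frac12$, then some controller with zero
feedthrough stabilizes $E$.
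\item[(ii)] Let $E=\{1+c/k\mid k\in\Z,\ k\geq k_0\}$, where $k_0\geq1$
and $c>100\,C_0/\Re p(1)$. Then
$\mathcal N(E,\varepsilon)=O(\varepsilon^{-1/2})$, but no controller with
zero feedthrough stabilizes $E$.
\item[(iii)] If $\udim E>d_*$, then no controller with zero feedthrough
stabilizes $E$. This applies whenever $\udim E>\frac45$. Under the
Lindel\"of hypothesis it applies whenever $\udim E>\frac12$.
\item[(iv)] If $\udim E>\frac12$, then for almost every $\tau\in(0,1)$
no controller with zero feedthrough stabilizes $\{a^\tau\mid a\in E\}$.
\item[(v)] For every $d<\frac12$, some strictly proper controller
stabilizes a compact subset of $J$ of Hausdorff dimension at least $d$.
\end{itemize}
\end{theorem}

\begin{proof}
We take $J$ as at the beginning of this section.

(i) The set $\pi^2n^2E$ contributes at most
$C\mathcal N(E,n^{-2})=o(n)$ points to $\Lambda(E)$. Only the indices
$n\leq C\sqrt R$ contribute to $\Lambda(E)\cap[0,R]$. So this set has
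$o(R)$ points, and Lemma \ref{filter} applies.

(ii) The points with $k>\varepsilon^{-1/2}$ lie in an interval of length
$c\varepsilon^{1/2}$, which gives the bound for $\mathcal N$. For large
$n$ consider the numbers $\pi^2n^2(1+c/k)$ with
$k\geq\lfloor cn/3\rfloor$. The first of them is at least
$\pi^2(n^2+3n)\geq\pi^2(n+1)^2$. They decrease to $\pi^2n^2$, in steps
of at most $(9\pi^2+o(1))/c<100/c$. The coefficients $1+c/k$ used here
tend to $1$ as $n\to\infty$. Hence $E$ is $\delta$-filling at $1$, with
$\delta=100/c$. If $E$ were stabilized with $D=0$, then Proposition
\ref{key} would give $0\geq\Re p(1)-100\,C_0/c$, which is false.

(iii) This is Theorem \ref{thmLower} with $D=\gamma=0$.

(iv) Since $a_*^\tau\in J$ for $a_*\in J$ and $\tau\in(0,1)$, this
follows from Propositions \ref{fill}(b) and \ref{key}, with
$D=\gamma=0$.

(v) This follows from Lemmas \ref{filter} and \ref{cantor}.
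\end{proof}

\begin{remark}
Part (i) covers some sets of Hausdorff dimension exactly $\frac12$, for
example a symmetric Cantor set whose $j$th generation has $2^j$
intervals of length $|J|4^{-j}/j$. So the bound $d_*$ in Theorem
\ref{thmLower} cannot be replaced by any number below $\frac12$, and it
is optimal if the Lindel\"of hypothesis holds. Without that hypothesis,
we have not excluded that a particular set with
$\frac12<\udim E\leq d_*$ can be stabilized with zero feedthrough. By
part (iv), almost every power $\tau\in(0,1)$ of such a set would lose
this property.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ahl} L.V. Ahlfors, {\em Conformal Invariants}, McGraw-Hill, New
York, 1973.

\bibitem{AEM} C. Aistleitner, D. El-Baz and M. Munsch, A pair
correlation problem, and counting lattice points with the zeta function,
{\em Geom. Funct. Anal.} 31 (2021), 483--512.

\bibitem{BCH} G. Bastin, J.-M. Coron and A. Hayat, Diffusion and
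robustness of boundary feedback stabilization of hyperbolic systems,
arXiv:2212.04879.

\bibitem{Blo} V. Blondel, {\em Simultaneous Stabilization of Linear
Systems}, Springer, London, 1994.

\bibitem{CZ} R.F. Curtain and H. Zwart, {\em An Introduction to
Infinite-Dimensional Linear Systems Theory}, Springer, New York, 1995.

\bibitem{DLP} R. Datko, J. Lagnese and M.P. Polis, An example on the
effect of time delays in boundary feedback stabilization of wave
equations, {\em SIAM J. Control Optim.} 24 (1986), 152--156.

\bibitem{dFP} A. de Faveri and M. Pandey, The sixth moment of the
Riemann zeta function, arXiv:2610.01035.

\bibitem{DS} N. Dunford and J.T. Schwartz, {\em Linear Operators, Part
III}, Wiley, New York, 1971.

\bibitem{FP} M. Fkirine and L. Paunonen, Dynamic stabilisation of
boundary control systems, arXiv:2605.28189.

\bibitem{FW} B.A. Francis and W.M. Wonham, The internal model principle
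of control theory, {\em Automatica} 12 (1976), 457--465.

\bibitem{HB} D.R. Heath-Brown, The twelfth power moment of the Riemann
zeta-function, {\em Quart. J. Math. Oxford} 29 (1978), 443--462.

\bibitem{HKP} J.-P. Humaloja, M. Kurula and L. Paunonen, Approximate
robust output regulation of boundary control systems, arXiv:1712.01582.

\bibitem{KGS} M. Krstic, B.-Z. Guo and A. Smyshlyaev, Boundary
controllers and observers for the linearized Schr\"odinger equation,
{\em SIAM J. Control Optim.} 49 (2011), 1479--1497.

\bibitem{LRW} H. Logemann, R. Rebarber and G. Weiss, Conditions for
robustness and nonrobustness of the stability of feedback systems with
respect to small delays in the feedback loop, {\em SIAM J. Control
Optim.} 34 (1996), 572--600.

\bibitem{MBA} W. Michiels, F. Bribiesca-Argomedo and J. Auriol, On
hyperbolic PDEs, filtered feedback control laws, and fractal-like
stability crossing curves, arXiv:2603.20877.

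\bibitem{MV} H.L. Montgomery and R.C. Vaughan, Hilbert's inequality,
{\em J. London Math. Soc.} (2) 8 (1974), 73--82.

\bibitem{Sal} D. Salamon, Realization theory in Hilbert space, {\em
Math. Systems Theory} 21 (1989), 147--164.

\bibitem{SS} P. Shmerkin and V. Suomala, Spatially independent
martingales, intersections, and applications, {\em Mem. Amer. Math.
Soc.} 251 (2018).

\bibitem{Tan} A. Tannenbaum, Feedback stabilization of linear dynamical
plants with uncertainty in the gain factor, {\em Internat. J. Control}
32 (1980), 1--16.

\bibitem{Tit} E.C. Titchmarsh, {\em The Theory of the Riemann
Zeta-Function}, 2nd ed., Oxford University Press, 1986.

\bibitem{VABK} R. Vazquez, J. Auriol, F. Bribiesca-Argomedo and M.
Krstic, Backstepping for partial differential equations: a survey,
arXiv:2410.15146.

\bibitem{We} G. Weiss, Regular linear systems with feedback, {\em Math.
Control Signals Systems} 7 (1994), 23--57.

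\bibitem{WR} G. Weiss and R. Rebarber, Optimizability and estimatability
for infinite-dimensional linear systems, {\em SIAM J. Control Optim.} 39
(2000), 1204--1232.

\bibitem{ZW} H.-C. Zhou and G. Weiss, Solving the regulator problem for
the one-dimensional Schr\"odinger equation via backstepping,
arXiv:1906.03398.

\end{thebibliography}

\end{document}
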